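# Opportunistic Multichannel Access with Two-Sided Observation Errors: Indexability and Non-Indexability of Negatively Correlated Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the Whittle indexability, under discounted reward, of a negatively correlated Gilbert–Elliott channel ($0<p_{11}<p_{01}<1$) that returns a noisy signal when accessed. Wang, Chen, Yu and Win stated indexability for error-free acknowledgements and a false alarm probability $\epsilon$ below a bound that vanishes as the channel memory grows. We give an explicit sufficient condition, applicable to arbitrary signals, under which threshold policies are optimal and the index is continuous and strictly increasing. For binary feedback with false-acknowledgement probability $\delta$, the condition holds for every such channel and every discount factor when $\epsilon\le\max\{(1-\delta^{1/4})^2,(1-\delta)/14\}$. At $\delta=0$ this leaves $\epsilon$ unrestricted. We also show that some condition is necessary: if $0<\epsilon=(1-\delta)/2\le1/100$, then nearly alternating channels are not indexable for discount factors close to one.**

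***Index Terms*—Restless bandit; Whittle index; indexability; noisy feedback; negative correlation**

## I. Introduction

### A. Background

A user who can access one of several Gilbert–Elliott channels in each slot faces a restless bandit problem. Whittle's policy [1] ranks the channels by an index, which exists only if each channel is indexable. We ask how much observation noise indexability can tolerate when the channel is negatively correlated. This case is delicate because every transition reverses the order of beliefs, so the value function need not be monotone.

### B. Related Works

Liu and Zhao [2] proved indexability under perfect sensing. Wang, Chen, Yu and Win [3] allowed false alarms, while an acknowledgement (ACK) still proves that the channel was good. For negatively correlated channels, their Theorem 1 asserts indexability, with a continuous increasing index, when
$$\epsilon\le\frac{p_{11}(1-p_{01})}{p_{01}(1-p_{11})}.\tag{1}$$
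Liu, Weber and Zhang [4] observe that [3] assumes the optimality of threshold policies, and they dispute a step in its Lemma 6. Their own threshold analysis of negatively correlated channels requires the discount factor to satisfy $\beta\le1/((5-2\epsilon)(p_{01}-p_{11}))$.

Less is known when both kinds of observation error occur. Meshram, Manjunath and Gopalan [5] obtain indexability for $0\le p_{01}-p_{11}\le1/3$ and $\beta<1/3$, and Kaza et al. [6] also require $\beta<1/3$. Liu [7] proves indexability of partially observed arms for $\beta\le1/2$. Both [5] and [6] expect their restrictions to be unnecessary, and [5, Conjecture 1] states that a threshold policy is always optimal.

### C. Our Work and Contributions

We strengthen the negatively correlated case of [3, Theorem 1] in three ways (see Table I).

1. In the feedback model of [3], we remove the bound (1) and prove threshold optimality.
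2. We obtain the same conclusions for every signal that satisfies an explicit inequality. A version of the inequality involves neither the channel nor the discount factor.
3. We construct non-indexable channels with binary feedback. They also disprove the conjecture of [5], even when the transitions do not depend on the action.

We make no claim about positively correlated channels.

**TABLE I. Results for negatively correlated channels**

| Feedback | Parameter domain | Result | Source |
|---|---|---|---|
| error-free ACK | (1) | indexability stated | [3] |
| error-free ACK | $\beta(5-2\epsilon)(p_{01}-p_{11})\le1$ | threshold structure | [4] |
| binary | $p_{01}-p_{11}\le1/3$, $\beta<1/3$ | indexable | [5] |
| error-free ACK | all $\epsilon$ and $\beta$ | indexable | this paper |
| binary | (8) below, or $\beta\le5/6$ | indexable | this paper |
| arbitrary | (7) below, or $\beta\le2/3$ | indexable | this paper |
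| binary | $\epsilon=(1-\delta)/2\le1/100$, suitable $\beta,p_{11},p_{01}$ | not indexable | this paper |

Fixing a threshold, computing the matching subsidy and then checking optimality is a standard strategy [2], [8]. Our check follows the kinks of the value function as they move on the log-odds axis. That a Markov transition does not expand this axis is a special case of Birkhoff's theorem [9]. One step of the counterexample adapts Feldman's exchange argument [10]. All facts that we need are proved below.

## II. System Model

There are $N$ independent channels, each a Markov chain on the states good (1) and bad (0). We describe one channel and omit its label. Let $p_{s1}$ be the probability of moving from state $s$ to state 1. Unless stated otherwise,
$$0<p_{11}<p_{01}<1,\qquad r:=p_{01}-p_{11}.$$

Accessing the channel in state $s$ produces a signal $y$ with distribution $f_s$, and this signal is all that the user observes. The alphabet is arbitrary. If it is not discrete, $f_0$ and $f_1$ are densities with respect to a common measure, and sums over $y$ denote integrals.

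Let $x$ be the belief that the channel is good, and put $\mathcal T(x)=p_{01}-rx$. The next belief is $\mathcal T(x)$ if the channel is not accessed. After a signal $y$ it is $\mathcal T(\varphi_y(x))$, where
$$\varphi_y(x)=\frac{xf_1(y)}{xf_1(y)+(1-x)f_0(y)}.$$
The fixed point of $\mathcal T$ is $\omega_0=p_{01}/(1+r)$.

*Binary feedback* has two signals, ACK and NAK, with
$$\epsilon=f_1(\mathrm{NAK}),\qquad\delta=f_0(\mathrm{ACK}),\qquad\epsilon+\delta<1.$$
The model of [3] is the case $\delta=0$. A positive $\delta$ arises when acknowledgements can be corrupted, or when the user must rely on the detector output alone.

## III. Problem Formulation

The user accesses one channel per slot and maximizes the expected reward with discount factor $\beta\in(0,1)$. The expected reward of an access is an increasing affine function of $x$, such as $(1-\epsilon)x$ in [3]. Whittle's relaxation treats each channel separately and pays a subsidy $\nu$ for every passive slot. After an affine change of the subsidy, we may take the reward to be $x$.

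Define the observation operator
$$HF(x)=\sum_y\big[xf_1(y)+(1-x)f_0(y)\big]F(\varphi_y(x)).\tag{2}$$
Let $V^\nu$ be the optimal value minus $\nu/(1-\beta)$. It is the unique bounded solution of
$$V^\nu=\max\{U^\nu,Q^\nu\},\qquad U^\nu=\beta V^\nu\circ\mathcal T,\qquad Q^\nu(x)=x-\nu+HU^\nu(x).\tag{3}$$

## IV. Technical Preliminary: Indexability and Whittle Index

Write $D^\nu=Q^\nu-U^\nu$ for the advantage of the active action.

**Definition 1.** Problem (3) is *indexable* if the passive set $\{x:D^\nu(x)\le0\}$ grows from $\emptyset$ to $[0,1]$ as $\nu$ increases. The *Whittle index* of $x$ is then the least subsidy at which $x$ is passive.

**Definition 2.** Problem (3) is *CMI-indexable* if there is a continuous, strictly increasing function $W_\beta$ such that $D^\nu(x)$ has the sign of $W_\beta(x)-\nu$ for all $x$ and $\nu$.

This is the notion of a continuous and monotonically increasing index from [3], with the optimality of threshold policies included. It implies indexability, with Whittle index $W_\beta$.

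## V. Summary of Main Results

Put $w_y=\sqrt{f_0(y)f_1(y)}$ and, when $w_y>0$, put $s_y=\log(f_0(y)/f_1(y))$. Signals with $w_y=0$ are omitted from sums weighted by $w_y$. Define
$$B_+=\sum_{s_y\le0}w_y,\qquad B_-=\sum_{s_y>0}w_y,\qquad C=\sum_{y,y':\ s_y>s_{y'}>0}w_yw_{y'}.\tag{4}$$
Thus $B_+$ and $B_-$ split the Bhattacharyya coefficient between favourable and unfavourable signals, and
$$B_++B_-\le1,\qquad C\le B_-^2/2.\tag{5}$$
The channel and the discount factor enter through
$$\sigma=\beta\Big(\sqrt{p_{01}(1-p_{11})}-\sqrt{p_{11}(1-p_{01})}\Big)\le\beta\sqrt r.\tag{6}$$

**Theorem 1.** *Let $0<p_{11}<p_{01}<1$ and $0<\beta<1$. Problem (3) is CMI-indexable if*
$$\Delta:=(1-\sigma B_-)(1-\sigma^2B_-)-\sigma^2B_+-\sigma^3C>0.\tag{7}$$

**Corollary 1.** *Each of the following implies (7).*

1. *$B_++C\le(1-B_-)^2$.*
2. *The feedback is binary and*
$$\epsilon\le\max\Big\{(1-\delta^{1/4})^2,\ \frac{1-\delta}{14}\Big\}.\tag{8}$$
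3. *$\sigma\le2/3$, or the feedback is binary and $\sigma\le5/6$.*

The first two conditions do not involve the channel or $\beta$. Condition (8) covers $\delta=0$ with any $\epsilon$, and all pairs $\epsilon,\delta\le1/7$. The first condition also covers unit-variance Gaussian signals whose means differ by $d\ge5/3$, since then $B_\pm=\frac12e^{-d^2/8}$.

To describe the index, fix a threshold $\omega\in[0,1]$. For a function $V$ on $[0,1]$, let $U=\beta V\circ\mathcal T$ and define
$$\nu_\omega[V]=\omega+HU(\omega)-U(\omega),\qquad
\mathcal F_\omega V(x)=\begin{cases}U(x),&x\le\omega,\\ x-\nu_\omega[V]+HU(x),&x\ge\omega.\end{cases}\tag{9}$$
The two branches agree at $\omega$. Put $b=\beta r$.

**Theorem 2.** *Under the assumptions of Theorem 1, for all $\omega\in[0,1]$ and $n\ge0$,*
$$\big|W_\beta(\omega)-\nu_\omega[\mathcal F_\omega^n0]\big|\le\frac{b^{n+1}}{2(1-b)}.$$
*If (7) holds for all $\beta<1$, then $W_\beta$ converges uniformly as $\beta\uparrow1$ to a continuous nondecreasing function.*

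The hypothesis (7) cannot simply be dropped.

**Theorem 3.** *Consider binary feedback with $0<\epsilon\le1/100$ and $\delta=1-2\epsilon$. There is $\beta_0<1$ with the following property. For each $\beta\in(\beta_0,1)$ and all $(p_{11},p_{01})$ sufficiently close to $(0,1)$, Problem (3) is not indexable, and for some subsidy no threshold policy is optimal.*

Consequently, for $0.98\le\delta<1$, the largest bound on $\epsilon$ that guarantees indexability for all negatively correlated channels and all $\beta$ lies between $(1-\delta)/14$ and $(1-\delta)/2$.

## VI. Fixed Point Analysis

This section reduces CMI-indexability to a sign condition. It also allows $p_{11}=0$ and $p_{01}=1$. We write $\|F\|$ for the Lipschitz constant of $F$.

**Lemma 1.** *The operator $H$ fixes affine functions and preserves convexity and monotonicity of continuous functions. For Lipschitz $F$, we have $\|HF\|\le\|F\|$ and $|HF-F|\le\|F\|/2$. For convex $F$, we have $HF\ge F$, with equality at $0$ and $1$.*

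*Proof.* The posterior $\varphi_y(x)$ is a $[0,1]$-valued random variable with mean $x$, and hence with standard deviation at most $1/2$. This gives the claims about affine functions, $|HF-F|$ and $HF\ge F$. Each term of (2) is a perspective of $F$, so convexity is preserved.

Let $F$ be nondecreasing and $0<x<x'<1$. Since $\varphi_y(x')\ge\varphi_y(x)$,
$$HF(x')-HF(x)\ge(x'-x)\sum_y\big(f_1(y)-f_0(y)\big)\big(F(\varphi_y(x))-F(x)\big).$$
Every summand is nonnegative, so $HF$ is nondecreasing. Applying this to $\|F\|x\pm F(x)$ gives $\|HF\|\le\|F\|$. □

Value iteration now shows that $V^\nu$ is nonnegative, convex in $x$ and nonincreasing in $\nu$, and that $\|V^\nu\|\le1/(1-\beta)$. Because (3) is a $\beta$-contraction in the supremum norm, this Lipschitz bound makes $V^\nu$, $Q^\nu$ and $D^\nu$ continuous in $(\nu,p_{11},p_{01})$ in that norm.

**Lemma 2.** *We have $\|\mathcal F_\omega V-\mathcal F_\omega V'\|\le b\|V-V'\|$. The map $\mathcal F_\omega$ has a unique Lipschitz fixed point $V_\omega$, and $\|V_\omega\|\le1/(1-b)$.*

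*Proof.* By Lemma 1, the inequality holds on each side of $\omega$. Both images are continuous at $\omega$, so it holds on $[0,1]$. Hence there is a unique fixed point modulo constants. The identity $\mathcal F_\omega(V+k)=\mathcal F_\omega V+\beta k$ determines the constant. Finally, $\|V_\omega\|\le1+b\|V_\omega\|$. □

Set
$$W(\omega)=\nu_\omega[V_\omega],\qquad U_\omega=\beta V_\omega\circ\mathcal T,\qquad D_\omega(x)=x-W(\omega)+HU_\omega(x)-U_\omega(x).$$

**Lemma 3.** *Suppose that $D_\omega(x)$ has the sign of $x-\omega$ for all $\omega\in(0,1)$ and $x\in[0,1]$. Then Problem (3) is CMI-indexable, with $W_\beta=W$.*

*Proof.* For $\omega\in\{0,1\}$, the function $V_\omega$ is affine, $W(\omega)=\omega$ and $D_\omega(x)=x-\omega$. So the sign condition holds for every $\omega$. It shows that $V_\omega$ solves (3) with $\nu=W(\omega)$. Thus $\omega$ is the only zero of $D^{W(\omega)}$, and $W$ is injective.

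The function $W$ is bounded, by Lemmas 1 and 2. Suppose $\omega_n\to\omega$ and $W(\omega_n)\to\nu$. Then $D^\nu$ vanishes at $\omega$, is nonpositive to its left and is nonnegative to its right. Hence $\nu_\omega[V^\nu]=\nu$ and $\mathcal F_\omega V^\nu=V^\nu$. Lemma 2 gives $\nu=W(\omega)$, so $W$ is continuous.

It follows that $W$ increases strictly from $0$ to $1$, which settles all $\nu\in[0,1]$. For other $\nu$, an affine function solves (3), and $D^\nu(x)=x-\nu$. □

## VII. Threshold Policy and Kink Dynamics

### A. Motion of a Single Kink

Write $\operatorname{logit}x=\log(x/(1-x))$ and $c=\operatorname{logit}\omega_0$. For $a=\operatorname{logit}u$, let
$$k_a(x)=\big(xe^{-a/2}-(1-x)e^{a/2}\big)^+=\frac{(x-u)^+}{\sqrt{u(1-u)}}.$$
Define $\Theta a=\operatorname{logit}\mathcal T^{-1}(u)$ when $p_{11}<u<p_{01}$. Put $\Theta a=+\infty$ when $u\le p_{11}$, and $\Theta a=-\infty$ when $u\ge p_{01}$. The map $\Theta$ is nonincreasing and fixes $c$. The symbol $\equiv$ denotes equality up to an affine function.

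**Lemma 4.** *There is a weight $0\le\gamma(a)\le\sigma$, equal to zero when $\Theta a$ is infinite, such that*
$$\beta k_a\circ\mathcal T\equiv\gamma(a)k_{\Theta a},\qquad Hk_a\equiv\sum_yw_yk_{a+s_y}.\tag{10}$$
*If $\Theta a$ is finite and $s\ge0$, then*
$$\Theta(a+s)\le\Theta a-s,\qquad\Theta^2a\le a\ \text{ if }a\le c,\qquad\Theta^2a\ge a\ \text{ if }a\ge c.\tag{11}$$

*Proof.* Let $\rho=\sqrt{p_{01}(1-p_{11})}+\sqrt{p_{11}(1-p_{01})}$. Then $\sigma=b/\rho$ and $\rho^2\ge r$. If $u=\mathcal T(v)=(1-v)p_{01}+vp_{11}$ with $0<v<1$, the Cauchy–Schwarz inequality gives
$$u(1-u)\ge\rho^2v(1-v).$$
Comparing slope jumps yields $\gamma(a)=b\sqrt{v(1-v)/(u(1-u))}\le\sigma$. For other $u$, the function $k_a\circ\mathcal T$ is affine.

The term of $Hk_a$ belonging to $y$ is $(xf_1(y)e^{-a/2}-(1-x)f_0(y)e^{a/2})^+$. It equals $w_yk_{a+s_y}(x)$ if $w_y>0$, and it is affine otherwise.

In log-odds, the derivative of $\mathcal T$ has modulus $rv(1-v)/(u(1-u))\le1$. This gives the first inequality of (11). In particular, $\Theta$ sends each point to the other side of $c$ without bringing it closer to $c$, which gives the other two. □

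Let $\langle a\rangle$ denote a unit mass at $a$. Following (10), define linear maps on measures by
$$\mathsf T\langle a\rangle=\gamma(a)\langle\Theta a\rangle,\qquad\mathsf H\langle a\rangle=\sum_yw_y\langle a+s_y\rangle.$$
Infinite positions carry no mass.

### B. Kinks Generated by a Threshold

From now until the end of Section VIII, assume (7). Fix $\omega\in(0,1)$ and put $z=\operatorname{logit}\omega$. With $\mathbf 1_{<z}$ and $\mathbf 1_{>z}$ denoting restriction of measures, define
$$\mathsf S=\mathsf T+\mathsf T\mathbf 1_{<z}\mathsf T,\qquad\mu=\sum_{n\ge0}(\mathbf 1_{>z}\mathsf H\mathsf S)^n\langle z\rangle.$$

For $a\ge z$ and $l=\Theta a$, the measure $\mathsf S\langle a\rangle$ consists of

- a *first mass* of size at most $\sigma$ at $l$;
- if $l<z$, a *second mass* of size at most $\sigma^2$ at $\Theta l$.

When the second mass is present we have $\Theta a<a$. Then (11) gives
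$$l<c<a\le\Theta l,\tag{12}$$
so the second mass lies in $[z,\infty)$.

Put $m=\mu+\mathbf 1_{<z}\mathsf T\mu$, $m_0=\mathsf S\mu$ and $m_1=\mathsf Hm_0$. By (12),
$$m_0=\mathsf Tm,\qquad\mu=\langle z\rangle+\mathbf 1_{>z}m_1,\qquad m=\mathbf 1_{<z}m_0+\langle z\rangle+\mathbf 1_{>z}m_1.\tag{13}$$
Up to a common factor, $m$, $m_0$ and $m_1$ will be the kink measures of $V_\omega$, $U_\omega$ and $HU_\omega$.

To compare them, let $\eta=1-\sigma B_-$ and, for real $t$, define
$$F_t(l)=\sum_{s_y>0}w_y\mathbf 1\{l+s_y>t\},\qquad g_t(a)=\eta+\sigma F_t(\Theta a).$$
Then $0<\eta\le g_t\le1$, and $g_t(a)=1$ whenever $\Theta a\ge t$. Note also that
$$\eta-\Delta=\sigma^2(B_++\eta B_-+\sigma C)\ge0.\tag{14}$$

**Lemma 5.** *If $l\le\min\{t,c\}$ and $\Theta l$ is finite, then*
$$\sigma^2\Big(B_++\sum_{s_y>0}w_y\,g_t(\Theta l+s_y)\Big)\le\eta-\Delta.$$

*Proof.* For $s_y>0$, (11) gives $\Theta(\Theta l+s_y)\le l-s_y\le t-s_y$. Therefore
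$$g_t(\Theta l+s_y)\le\eta+\sigma\sum_{y':\,s_{y'}>s_y}w_{y'}.$$
Multiply by $w_y$, sum over $y$ and apply (14). □

**Lemma 6.** *The measure $\mu$ is finite, and $m_1(t,z]<m(t,z]$ for every $t<z$.*

*Proof.* Fix $t\le z$. Let $h$ equal $0$ on $(-\infty,t]$, $1$ on $(t,z]$ and $g_t$ on $(z,\infty)$. Put
$$J(l)=\sum_yw_yh(l+s_y)-\mathbf 1\{t<l<z\}.$$
Then $J\le1$ everywhere and $J\le0$ on $(t,z)$. With $\kappa=\min\{\Delta,1-\sigma\}>0$, we claim that
$$\int J\,d(\mathsf S\langle a\rangle)\le g_t(a)-\kappa\qquad(a\ge z).\tag{15}$$

Let $l=\Theta a$. If $l\ge z$ or $t<l<z$, then $g_t(a)=1$ and the integral is at most $\sigma$.

In the remaining case, $l\le t$ and $l<z$. Only positive shifts can carry $l$ past $t$, so $J(l)\le F_t(l)$. By (12), the positive shifts of the second mass lie in $(z,\infty)$, where $h=g_t$. Lemma 5 bounds the contribution of that mass by $\eta-\Delta$. The integral is therefore at most $\sigma F_t(l)+\eta-\Delta=g_t(a)-\Delta$. This proves (15).

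For $t=z$, (15) shows that $\mathbf 1_{>z}\mathsf H\mathsf S$ multiplies $g_z$-weighted mass by at most $1-\kappa$. Since $g_z\ge\eta$, the measure $\mu$ is finite.

For $t<z$, integrate (15) against $\mu$ and use (13):
$$m_1(t,z]+\int_{(z,\infty)}g_t\,d\mu-m(t,z)<g_t(z)+\int_{(z,\infty)}g_t\,d\mu.$$
The conclusion follows because $g_t(z)\le1=m\{z\}$. □

**Lemma 7.** *If $z\le t<c$, then $m_0[z,t]<m[z,t]$.*

*Proof.* Put $A=\sigma/\eta$. Let $h=Ag_t$ on $(t,\infty)$ and $h=0$ elsewhere, so that
$$h(a)=\sigma+\sigma AF_t(\Theta a)\le A\qquad(a>t).$$
Define $J(l)=\mathbf 1\{z\le l\le t\}+\sum_yw_yh(l+s_y)$. If $l\le t$, then $\Theta l>c>t$. When $\Theta l$ is finite, Lemma 5 gives
$$\sigma J(\Theta l)\le1-\Delta/\eta.\tag{16}$$

Write $I(a)=\int J\,d(\mathsf S\langle a\rangle)$. For $a\in[z,t]$ there is no second mass, and (16) gives $I(a)\le1-\Delta/\eta$. For $a>t$, put $l=\Theta a$ and distinguish three cases.

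- If $l>t$, then $I(a)\le\sigma A\le A=h(a)$.
- If $z\le l\le t$, then $I(a)\le\sigma(1+AF_t(l))=h(a)$.
- If $l<z$, the first mass contributes at most $\sigma AF_t(l)$. By (16), the second contributes at most $\sigma$. Again $I(a)\le h(a)$.

Integrating against $\mu$, which has a unit atom at $z$, gives
$$m_0[z,t]+\int h\,dm_1<\mu[z,t]+\int h\,d\mu.$$
By (13), the two integrals are equal and $\mu[z,t]=m[z,t]$. □

## VIII. Sign of the Advantage Function

For a measure $n$, write $K_n=\int k_a\,n(da)$.

**Lemma 8.** *There is $\theta>0$ such that $\theta V_\omega\equiv K_m$, $\theta U_\omega\equiv K_{m_0}$ and $\theta HU_\omega\equiv K_{m_1}$. In particular, $V_\omega$ is convex and has a strict kink at $\omega$.*

*Proof.* The slope jump of $k_a$ is $2\cosh(a/2)$. The weight $\gamma$ vanishes outside a bounded interval, and inside it $\gamma(a)\cosh(\Theta a/2)=b\cosh(a/2)$. Hence $m_0=\mathsf Tm$ integrates $\cosh(a/2)$. The map $\mathsf H$ does not increase this integral, so $m_1$ and $m$ integrate it too. All three functions $K$ are therefore convex and Lipschitz, and (10) may be integrated.

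Let $\hat V(x)=K_m(x)+\lambda x$ and $\hat U=\beta\hat V\circ\mathcal T$. Then $\hat U\equiv K_{m_0}$ and $H\hat U\equiv K_{m_1}$. By (13), $\hat V-\hat U$ is affine on $[0,\omega]$. Its slope depends on $\lambda$ through the term $(1+b)\lambda$, and we choose $\lambda$ to make this slope zero. Likewise, $\hat V-H\hat U$ is affine on $[\omega,1]$. Call its slope $\theta$.

Since $H\hat U\ge\hat U$ with equality at $1$, we have $(H\hat U)'(1)\le\hat U'(1)$. So the positive number $L=\hat V'(1)-\hat V'(0)$ satisfies
$$L\le\theta+\hat U'(1)-\hat U'(0)\le\theta+bL.$$
Thus $\theta>0$. Now $\mathcal F_\omega(\hat V/\theta)-\hat V/\theta$ is continuous and has slope zero on both sides of $\omega$. By Lemma 2, $\hat V/\theta-V_\omega$ is constant. □

We verify the sign condition of Lemma 3 region by region. Let $G=V_\omega-U_\omega$, which vanishes on $[0,\omega]$ and equals $D_\omega$ on $[\omega,1]$.

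### A. Region $x<\omega$

Put $\bar k_a(x)=((1-x)e^{a/2}-xe^{-a/2})^+$, so that $\bar k_a\equiv k_a$. The function $D_\omega-G$ vanishes on $[\omega,1]$, and $m_1-m$ is carried by $(-\infty,z]$. For $x<\omega$, Lemma 8 and Fubini's theorem therefore give
$$\theta D_\omega(x)=\int\bar k_a(x)\,(m_1-m)(da)=\int_{-\infty}^z(m_1-m)(t,z]\ \partial_t\bar k_t(x)\,dt.$$
The derivative is nonnegative, and it is positive for $t>\operatorname{logit}x$. By Lemma 6, $D_\omega(x)<0$.

### B. Region $\omega<x\le\omega_0$

In the same way, $\theta G=\int k_a\,(m-m_0)(da)$, where $m-m_0$ is carried by $[z,\infty)$. Let $\omega\le x'<x\le\omega_0$, and let $o'<o$ be the corresponding odds. Define
$$\psi(a)=\frac{k_a(x)}{1-x}-\frac{k_a(x')}{1-x'}=e^{-a/2}\big[(o-e^a)^+-(o'-e^a)^+\big].$$
This function is nonincreasing, is positive at $z$ and vanishes on $[c,\infty)$. By Lemma 7,
$$\theta\Big(\frac{G(x)}{1-x}-\frac{G(x')}{1-x'}\Big)=\int_z^c(m-m_0)[z,t]\,\big(-\psi'(t)\big)\,dt>0.\tag{17}$$
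Taking $x'=\omega$ gives $D_\omega(x)>0$.

### C. Region $x>\max\{\omega,\omega_0\}$

Put $q=G(\omega_0)/(1-\omega_0)\ge0$. For every $u<\omega_0$,
$$G(u)\le q(1-u).\tag{18}$$
If $\omega\ge\omega_0$, both sides are zero. If $\omega<\omega_0$, the inequality follows from (17) and is strict.

The chord slope $S(u)=(V_\omega(u)-V_\omega(\omega_0))/(u-\omega_0)$ is nondecreasing. Since $\mathcal T(u)-\omega_0=-r(u-\omega_0)$,
$$G(u)-G(\omega_0)=(u-\omega_0)\big[S(u)+bS(\mathcal T(u))\big].\tag{19}$$
Thus (18) says that $S(u)+bS(\mathcal T(u))\ge-q$ for $u<\omega_0$.

Take $u=\mathcal T(x)$. Then $u<\omega_0<\mathcal T(u)\le x$, and so
$$S(x)+bS(u)\ge S(u)+bS(\mathcal T(u))+(1-b)\big(S(x)-S(u)\big)>-q.$$
If $\omega<\omega_0$, the last inequality is strict by (18). If $\omega\ge\omega_0$, it is strict because the kink at $\omega\in(u,x)$ forces $S(x)>S(u)$. Applying (19) at $x$ gives
$$D_\omega(x)=G(x)>q(1-x)\ge0.$$

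### D. Proofs of the Indexability Results

*Proof of Theorem 1.* Subsections A–C establish the hypothesis of Lemma 3. □

*Proof of Corollary 1.* Part 1 follows from $\sigma<1$.

For part 2, we have $B_+=\sqrt{\delta(1-\epsilon)}$, $B_-=\sqrt{\epsilon(1-\delta)}$ and $C=0$. If $\epsilon\le(1-\delta^{1/4})^2$, then
$$B_+\le\sqrt\delta\le(1-\sqrt\epsilon)^2\le(1-B_-)^2.$$
If $\epsilon=\lambda(1-\delta)$ with $\lambda\le1/14$, then $1+\lambda\ge4\sqrt\lambda$, and
$$B_+\le\frac{\delta+1-\epsilon}2=1-\frac{(1-\delta)(1+\lambda)}2\le1-2B_-\le(1-B_-)^2.$$
In both cases part 1 applies.

For part 3, (5) gives $\Delta\ge1-\sigma^2-\sigma B_-+\sigma^3(B_-^2-C)$. If $\sigma\le2/3$, this is at least $1-\sigma-\sigma^2+\sigma^3/2\ge1/27$. If $C=0$, it is at least $1-\sigma^2-1/(4\sigma)$, which is positive on $[2/3,5/6]$. □

*Proof of Theorem 2.* Lemmas 1 and 2 bound the error by
$$\frac b2\|\mathcal F_\omega^n0-V_\omega\|\le\frac{b^{n+1}}2\|V_\omega\|\le\frac{b^{n+1}}{2(1-b)}.$$
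Next, let $(V,U)$ and $(\bar V,\bar U)$ be the pairs $(V_\omega,U_\omega)$ for discount factors $\beta$ and $\bar\beta$. Then
$$\|V-\bar V\|\le\|U-\bar U\|\le r\|V-\bar V\|+\frac{r|\beta-\bar\beta|}{1-r}.$$
Hence $|W_\beta-W_{\bar\beta}|\le r|\beta-\bar\beta|/(2(1-r)^2)$, which proves uniform convergence. □

## IX. A Non-Indexable Channel

We first take $p_{11}=0$ and $p_{01}=1$, so that $\mathcal T(x)=1-x$, and perturb the channel at the end. Write $\tilde F(x)=F(1-x)$. Let $\tilde H$ be the operator (2) with $f_0$ and $f_1$ interchanged. Then $\widetilde{HF}=\tilde H\tilde F$. Also $H\tilde H=\tilde HH$, because both products describe the same two conditionally independent signals.

### A. A Subsidy at Which All Low Beliefs Are Passive

**Lemma 9.** *There is a subsidy $\nu_1$ such that $V^{\nu_1}(1/2)=Q^{\nu_1}(1/2)=0$, $Q^{\nu_1}\ge0$ on $[1/2,1]$, and $D^{\nu_1}<0$ on $[0,1/2)$.*

*Proof.* Starting from $Q_0=0$, define
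$$P_n=Q_n\mathbf 1_{[1/2,1]},\qquad Z_n=P_n+\beta\tilde P_n,\qquad Q_{n+1}=x+\beta H\tilde Z_n+\text{const},$$
where the constant makes $Q_{n+1}(1/2)=0$. This iteration is a $\beta$-contraction for $\|\cdot\|$.

Put $E_n=Q_n-\beta\tilde Q_n$. We show by induction that, for $n\ge1$, the function $Q_n$ is convex and $E_n-(1-\beta^2)x$ is nondecreasing. This holds for $Q_1=x-1/2$.

Assume it holds up to $n$. For $x\ge1/2$, we have $E_n(x)\ge E_n(1/2)=0$. Together with convexity, this gives $Q_n(x)\ge\beta Q_n(1-x)\ge-\beta Q_n(x)$, so $Q_n(x)\ge0$. Hence $P_n$ is convex and nondecreasing, and $Q_{n+1}$ is convex.

The function $M_n=\min\{E_n,0\}$ is nondecreasing, and
$$Z_n=Q_n-M_n=x+\beta H\tilde Z_{n-1}-M_n+\text{const}.$$
Substitute this into
$$E_{n+1}=(1+\beta)x+\beta H\tilde Z_n-\beta^2\tilde HZ_n+\text{const}.$$
Using $H\tilde H=\tilde HH$ and $Z_{n-1}-\beta\tilde Z_{n-1}=(1-\beta^2)P_{n-1}$, we obtain
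$$E_{n+1}=(1-\beta^2)x+\beta^2(1-\beta^2)H\tilde HP_{n-1}+\beta H(-\tilde M_n)+\beta^2\tilde HM_n+\text{const}.$$
The three operator terms are nondecreasing by Lemma 1. This completes the induction.

The limits satisfy $Q=x-\nu_1+\beta H\tilde Z$ for some $\nu_1$. On $[1/2,1]$, we have $Z=Q\ge\beta^2Q=\beta\tilde Z$. On $[0,1/2)$, we have $Z=\beta\tilde Z$ and
$$Q-\beta\tilde Z=E\le-(1-\beta^2)(1/2-x)<0.$$
So $Z$ solves (3) with subsidy $\nu_1$, and the claims follow. □

Moreover, $\nu_1\to1$ as $\beta\to1$. To see this, fix $\nu<1$. The state alternates deterministically and $f_0\ne f_1$. Hence, for some $n$, the signals from the first $n$ slots identify the initial state with error probability $e_n<1-\nu$. Starting from belief $1/2$, access those $n$ slots, and afterwards access only the slots inferred to be good. This gives
$$V^\nu(1/2)\ge-n+\frac{\beta^{n+1}(1-e_n-\nu)}{1-\beta^2}.$$
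The right side is positive for $\beta$ near $1$, and then $\nu_1>\nu$. Also $\nu_1<1$, since $Q^\nu(1/2)=1/2-\nu<0$ for $\nu\ge1$.

### B. A Larger Subsidy at Which a Low Belief Is Active

*Proof of Theorem 3.* Let $\omega$ be the belief with odds $\sqrt2$. The function $\nu\mapsto Q^\nu(\omega)$ is continuous and strictly decreasing. It is nonnegative at $\nu_1$ and negative at $1$, so it has a zero $\nu_2\in[\nu_1,1)$. Write $V,Q,D$ for the functions at subsidy $\nu_2$.

We claim that, for $\beta$ near $1$, there is $x_0\in(0,1/2)$ with $D(x_0)>0$. Suppose not. Then $V(1-x)=\beta V(x)$ for $x\ge1/2$, and (3) gives $V=\max\{Q,0\}$ on $[1/2,1]$. Thus $V(\omega)=V(1-\omega)=0$, and by convexity $V$ vanishes on $[1-\omega,\omega]$. Since $Q$ is convex and $Q(1-\omega)\le0=Q(\omega)$, we have $V=Q$ on $[\omega,1]$.

Put $v(o)=(1+o)V(o/(1+o))$, which is nonnegative and nondecreasing for $o\ge\sqrt2$. An ACK multiplies the odds by $\alpha=(1-\epsilon)/\delta$, and a NAK halves them. For $\sqrt2\le o\le2\sqrt2$, a NAK therefore leads to a belief of value zero, and
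$$v(o)=(1-\nu_2)o-\nu_2+\beta^2\delta\,v(\alpha o).$$

Let $\xi=\nu_2-2\sqrt2(1-\nu_2)$, which tends to $1$ as $\beta\to1$. Once $\xi>0$, we get $v(\alpha o)\ge(v(o)+\xi)/\delta$ on this range. Iterating $n=\lfloor\log2/\log\alpha\rfloor$ times from $o=\sqrt2$ yields
$$v(2\sqrt2)\ge\xi\sum_{j=1}^n\delta^{-j}=\xi\,\frac{\delta^{-n}-1}{2\epsilon}.$$
Since $\log\alpha\le\epsilon/\delta$, we have $\log(1/\delta)\ge\log\alpha+\epsilon\ge(1+\delta)\log\alpha$. Consequently,
$$\delta^{-n}\ge\delta\,2^{1+\delta}\ge0.98\cdot2^{1.98}>3.86.$$

Now access the channel at belief $1-\omega$. A NAK has probability $\epsilon(1+2\sqrt2)/(1+\sqrt2)$ and leads to odds $2\sqrt2$ in the next slot. Discarding the nonnegative ACK term and using $\nu_2<1$, we find
$$(1+\sqrt2)\,Q(1-\omega)\ge-\sqrt2+\beta\epsilon\,v(2\sqrt2)\ge-\sqrt2+1.43\,\beta\xi.$$
This is positive for $\beta$ near $1$, which contradicts $V(1-\omega)=0$. The claim is proved.

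By Lemma 9, $D^{\nu_1}(x_0)<0$, so $\nu_1<\nu_2$. It follows that $D^{\nu_2}(1/2)\le Q^{\nu_2}(1/2)<Q^{\nu_1}(1/2)=0$. Altogether,
$$D^{\nu_1}(x_0)<0<D^{\nu_2}(x_0),\qquad D^{\nu_2}(1/2)<0<1-\nu_2=D^{\nu_2}(1).$$
These strict inequalities persist for all $(p_{11},p_{01})$ near $(0,1)$, by the continuity noted after Lemma 1.

The belief $x_0$ thus leaves the passive set as the subsidy rises, so the problem is not indexable. At $\nu_2$, the optimal actions at $x_0<1/2<1$ are active, passive and active, so no threshold policy is optimal. □

## X. Conclusion

A negatively correlated Gilbert–Elliott channel with error-free acknowledgements is CMI-indexable at every false alarm rate and every discount factor. The same holds for all feedback satisfying (7), including binary feedback with both error rates at most $1/7$. It fails for some weakly informative binary feedback. Condition (7) is only sufficient, and we have not determined the exact boundary. For $0.98\le\delta<1$, Theorems 1 and 3 locate the best channel-independent bound on $\epsilon$ within a factor of seven.

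## References

[1] P. Whittle. Restless bandits: Activity allocation in a changing world. *J. Appl. Probab.*, 25A:287–298, 1988.

[2] K. Liu and Q. Zhao. Indexability of restless bandit problems and optimality of Whittle index for dynamic multichannel access. *IEEE Trans. Inf. Theory*, 56(11):5547–5567, 2010.

[3] K. Wang, L. Chen, J. Yu, and M. Win. Opportunistic multichannel access with imperfect observation: A fixed point analysis on indexability and index-based policy. In *Proc. IEEE INFOCOM*, 2018.

[4] K. Liu, R. Weber, and C. Zhang. Low-complexity algorithm for restless bandits with imperfect observations. arXiv:2108.03812.

[5] R. Meshram, D. Manjunath, and A. Gopalan. On the Whittle index for restless multi-armed hidden Markov bandits. arXiv:1603.04739.

[6] K. Kaza, R. Meshram, V. Mehta, and S. N. Merchant. Sequential decision making with limited observation capability: Application to wireless networks. arXiv:1801.01301.

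[7] K. Liu. Relaxed indexability and index policy for partially observable restless bandits. arXiv:2107.11939.

[8] J. Niño-Mora. A verification theorem for threshold-indexability of real-state discounted restless bandits. arXiv:1902.09318.

[9] G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. Amer. Math. Soc.*, 85:219–227, 1957.

[10] D. Feldman. Contributions to the "two-armed bandit" problem. *Ann. Math. Statist.*, 33(3):847–856, 1962.
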